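# THE WORST CASE OF CONTROL LIMITS IN THE GENERALIZED KAPLAN MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Buckman and Miller investigate $n$ independent two-state systems jointly as soon as their total expected cost reaches a limit. This rule is optimal under a monotone condition. We determine how much it can lose without that condition, for discounted cost in excess of the in-control cost and a discount factor $\alpha$. The worst-case ratio of their rule to the optimum is exactly $1/(1-\alpha^2)$. For the best limit determined by $\alpha$, the investigation cost and the optimal cost, it is exactly $1/\sqrt{1-\alpha^2}$. If the limit is optimized for each problem, two systems still force a ratio approaching $\frac12(1+1/\sqrt{1-\alpha^2})$, and this is asymptotically sharp as $\alpha\to1$. In contrast, a linear rule with different weights is within a factor of 3 of the optimum for all $n$ and $\alpha$.

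## 1. INTRODUCTION

A manager who can order a general investigation of several cost centers would like to base the decision on one number. The obvious candidate is the total expected cost for the coming period. In Kaplan's model [7] of a single system, some control limit on this number is optimal, a type of result going back to Girshick and Rubin [6]. Magee [10] and Dittman and Prakash [5] compare simpler rules for one system numerically.

Buckman and Miller [1] consider $n$ independent systems which are corrected together. Using the Monotone Stopping Theorem [3], they show that a limit on total expected cost is optimal provided that the total cannot fall back after reaching the limit. This lets them solve a problem with 20 state variables. (We have not been able to consult their later article [2] on this model.) Christensen and Irle [4] obtain a similar rule for a multidimensional Poisson disorder problem, and note that the argument breaks down outside the monotone case. Krishnamurthy [9] fits linear rules to related detection problems by stochastic approximation. We know of no published worst-case ratios for control limits in the $n$-system model.

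We ask how far the result of [1] extends if the monotone condition is dropped and some loss is accepted. The answer depends on how freely the rule may be chosen.

| Rule | Worst-case ratio to the optimum | At $\alpha=.98$, as in [1] |
|---|---|---|
| The limit of [1] | $1/(1-\alpha^2)$ | 25.25 |
| Best limit determined by $\alpha$, the investigation cost and the optimal cost | $1/\sqrt{1-\alpha^2}$ | 5.03 |
| Best limit for the given problem | at least $\frac12(1+1/\sqrt{1-\alpha^2})$, and asymptotic to this as $\alpha\to1$ | at least 3.01 |
| Reweighted linear rule | at most 3 | at most 3 |

Section 3 establishes the first two lines and Section 4 the fourth. The last section establishes the third. Thus no search for a better limit on total expected cost can give a guarantee that is uniform in $\alpha$, while a change of weights can.

## 2. THE GENERALIZED KAPLAN MODEL

There are $n$ independent systems, all initially in control. At the end of a period, system $j$ goes out of control with probability $q_j\in(0,1)$, and it then remains so until corrected. Its reported cost takes finitely many values. The report has mass function $f_1^j$ if the system begins the period in control, and $f_2^j$ otherwise. The mean of $f_2^j$ exceeds that of $f_1^j$ by $d_j>0$. An investigation at the beginning of a period costs $K>0$ and corrects all systems at once. The discount factor is $\alpha\in(0,1)$. We put $H=1/(1-\alpha)$ and choose units so that $K=1$.

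The state is $\pi=(\pi_1,\dots,\pi_n)$, where $\pi_j$ is the probability that system $j$ is *out of* control. After a report $y$, coordinate $j$ moves to

$$\pi_j'=\hat\pi_j+q_j(1-\hat\pi_j),\qquad \hat\pi_j=\frac{\pi_jf_2^j(y)}{\pi_jf_2^j(y)+(1-\pi_j)f_1^j(y)}. \tag{1}$$

In particular, state $0$ is always followed by $q=(q_1,\dots,q_n)$.

We subtract the in-control means, so that the operating cost is $c(\pi)=\sum_j d_j\pi_j$. Put $c_0=c(q)$. Our upper bounds on cost ratios remain true for total costs whenever the in-control means are nonnegative. Our examples have nonnegative reports and give the same limiting ratios for total costs.

The *cost* of a rule is $1-\alpha$ times its expected discounted cost from state $0$. The least cost is $\lambda^*$. If a stationary rule has cost $\lambda$ and first investigates in period $T\ge1$, then by [1, equation (10)]

$$E\Big[\sum_{t<T}\alpha^t(c(\pi_t)-\mu)+\alpha^T\Big]=(\lambda-\mu)\,E\sum_{t<T}\alpha^t \tag{2}$$

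for every $\mu$. The *control limit* $\theta>0$ is the rule which investigates when $c(\pi)\ge\theta$. The rule of [1] has $\theta=\lambda^*+1-\alpha$.

Let $h(\pi)$ be the optimal discounted cost from $\pi$ less that from $0$. The optimality equation is

$$h(\pi)=\min\{1,\ c(\pi)-\lambda^*+\alpha Eh(\pi')\},\qquad \lambda^*=\alpha u,\quad u=h(q). \tag{3}$$

It is optimal to investigate exactly where $h=1$. The next two propositions are standard; see Ross [11] for results of the first kind.

**Proposition 1.**

(i) $\pi'\ge q$ and $E\pi_j'\le\pi_j+q_j$. Hence $Ec(\pi')\le c(\pi)+c_0$.

(ii) The transitions can be generated as $\pi_j'=\Phi_j(\pi_j,\xi_j)$, with independent uniform variables $\xi_j$ and with $\Phi_j$ nondecreasing in $\pi_j$.

(iii) $h$ is nondecreasing and $h\ge\min(1,c)$. If $n=1$, then $h$ is concave.

*Proof.* Part (i) follows from $E\hat\pi_j=\pi_j$. The update (1) is nondecreasing in $\pi_j$ and in the likelihood ratio $f_2^j/f_1^j$, and this ratio is stochastically larger under $f_2^j$. Thus the law of $\pi_j'$ increases stochastically with $\pi_j$, and its quantile function serves as $\Phi_j$.

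Value iteration now shows that $h$ is nondecreasing. Hence $Eh(\pi')\ge u$, and (3) gives $h\ge\min(1,c)$. For $n=1$, the cost of a policy based on the reports is affine in the initial probability, so the optimal cost is concave. Q.E.D.

If $c_0\ge1$, then $u=1$, and the limit $\theta=1$ investigates every period and is optimal. Otherwise $c_0\le u$.

**Proposition 2.** Let $J$ be bounded on $\{\pi\ge q\}$, and let $\mu=\alpha J(q)$.

(i) A stationary rule has cost at most $\mu$ if $J\ge1$ where it investigates and $c-\mu+\alpha EJ(\pi')\le J$ where it continues.

(ii) If $J\le1$ and $c-\mu+\alpha EJ(\pi')\ge J$ everywhere, then $\lambda^*\ge\mu$.

*Proof.* Iterate the inequalities from period 1 to period $T$. In case (i), the left side of (2) is at most $-\mu+\alpha J(q)=0$. In case (ii), it is at least $0$ for every stationary rule. Q.E.D.

We shall also use the continuity of optimal costs in the parameters. It holds because the finite-horizon optimal costs are continuous and converge locally uniformly.

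## 3. LIMITS DETERMINED BY THE OPTIMAL COST

For $0<a\le1$ consider the limit

$$\theta_a=a+(1-a)\lambda^*/\alpha=u+a(1-u).$$

The rule of [1] is the case $a=1-\alpha$. Define

$$R_1(a)=\frac{a+\alpha}{(1+\alpha)a},\qquad R_2(a)=\frac{a}{(1-\alpha)(a+\alpha)}.$$

These will measure the losses from investigating too early and too late. The function $R_1$ decreases, $R_2$ increases, and their product is $1/(1-\alpha^2)$. Since $R_2(1-\alpha)=R_1(1)=1$, there is a unique $a^*\in(1-\alpha,1)$ at which both equal $1/\sqrt{1-\alpha^2}$. For $\alpha=.98$ it is about $.1095$.

**Theorem 1.** The limit $\theta_a$ has cost at most $\max\{R_1(a),R_2(a)\}\,\lambda^*$. This factor is $1/(1-\alpha^2)$ for $a=1-\alpha$, and $1/\sqrt{1-\alpha^2}$ for $a=a^*$.

*Proof.* We may assume $c_0\le u$. Let $R\ge1$ be the stated maximum, and put

$$J=Rh+(R-1)(c-c_0)/\alpha.$$

We verify Proposition 2(i), in which $\mu=R\lambda^*$.

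If $c\ge\theta_a$, then $h\ge\theta_a$ and $c-c_0\ge a(1-u)$. Hence

$$J\ge Ru+(1-u)\,a\big(R+(R-1)/\alpha\big)\ge1,$$

because $R\ge R_1(a)$ is equivalent to $a(R+(R-1)/\alpha)\ge1$.

Now let $c<\theta_a$. Proposition 1(i) gives

$$c-\mu+\alpha EJ(\pi')\le R\big(c-\lambda^*+\alpha Eh(\pi')\big).$$

If $h<1$, the right side equals $Rh\le J$. If $h=1$, we use $Eh(\pi')\le1$, and it suffices to show

$$R(c-\alpha u-1+\alpha)\le(R-1)(c-c_0)/\alpha. \tag{4}$$

For $c\le u$, the left side is nonpositive. Otherwise write $c=u+x(1-u)$ with $0<x<a$. The left side is then $R(1-u)(x-1+\alpha)$, and the right side is at least $(R-1)(1-u)x/\alpha$. The required inequality between these is equivalent to $R\ge R_2(x)$, which holds. Q.E.D.

### Example

We use two systems depending on a small $\epsilon>0$. Limits are taken as $\epsilon\to0$, with $\alpha$ and the positive numbers $w,b$ fixed.

*System A* has a moderate fault which is seen at once. Here $q_A=w\epsilon$. The report is $0$ in control and $d_A$ out of control, where $d_A$ has a positive finite limit.

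*System B* has a very rare and very costly fault, and it gives false alerts. Here $q_B=\epsilon^2$. In control, it reports the cost $\epsilon$ (an alert) with probability $\epsilon$, and $0$ otherwise. Out of control, it reports an alert with probability $1-\epsilon$, and otherwise a large cost chosen to make $d_B=b/\epsilon$.

An alert moves coordinate B from $q_B$ to a value $z=\epsilon+O(\epsilon^2)$, so that $d_Bz\to b$. A report of $0$ returns it to $q_B$. From the state $q$, the next state is

- $\pi^A=(1,q_B)$ with probability $w\epsilon+O(\epsilon^2)$;
- $\pi^B=(q_A,z)$ with probability $\epsilon+O(\epsilon^2)$;
- $q$ otherwise, apart from an event of probability $O(\epsilon^2)$.

Without an investigation, $\pi^A$ is followed by $\pi^A$, and $\pi^B$ by $q$, each with probability $1-O(\epsilon)$.

Take a stationary rule which continues at $q$, and let $G\ge0$ be its discounted cost as a function of the initial state. Its cost is $\lambda=(1-\alpha)\alpha G(q)$, and $c_0=(wd_A+b)\epsilon$. Conditioning on one transition gives

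$$\frac{\lambda}{\alpha\epsilon}\ge(1-O(\epsilon))\Big[w\big(d_A+\alpha G(\pi^A)\big)+\big(b+\alpha G(\pi^B)\big)\Big]. \tag{5}$$

If $G$ is bounded uniformly in $\epsilon$, the two sides differ by $O(\epsilon)$.

This is so for the rule which continues only at $0$, $q$ and $\pi^B$. For that rule $G(q)=O(\epsilon)$, so $G(\pi^A)\to1$ and $G(\pi^B)\to b$. Therefore

$$\frac{\lambda^*}{\alpha\epsilon}\le w(d_A+\alpha)+(1+\alpha)b+o(1). \tag{6}$$

For a general rule we compare each term of (5) with the corresponding term of (6). Up to $o(1)$, we obtain:

| Decision | Lower bound on $G$ there | Lower bound on the ratio of the terms |
|---|---|---|
| Investigate at $\pi^A$ | $1$ | $1$ |
| Continue at $\pi^A$ | $Hd_A$ | $R_2(d_A)$ |
| Investigate at $\pi^B$ | $1$ | $R_1(b)$ |
| Continue at $\pi^B$ | $b$ | $1$ |

A rule which investigates at $q$ has cost $\alpha$, so its ratio to $\lambda^*$ tends to infinity.

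The calculation applies to either system alone if the other term is deleted. The in-control mean is at most $\epsilon^2$, while $\lambda^*\ge\alpha c_0$. Including that mean therefore changes none of the limiting ratios.

**Theorem 2.** Fix $\alpha\in(0,1)$.

(i) For every $a\in(0,1]$, the factor in Theorem 1 is the best possible, even for $n=1$.

(ii) If the limit is any function of $\alpha$, $K$ and $\lambda^*$ alone, its worst-case ratio is at least $1/\sqrt{1-\alpha^2}$, even for $n=1$.

*Proof.* In the Example $\lambda^*\to0$, so $\theta_a\to a$. System B alone, with $b>a$, gives a ratio of at least $R_1(b)-o(1)$. System A alone, with a fixed $d_A<a$, gives at least $R_2(d_A)-o(1)$. Letting $b$ and $d_A$ approach $a$ proves (i).

For (ii), fix $d_A<a^*<b$. By continuity in $\epsilon$, each sufficiently small positive number is the optimal cost both of a system A and of a system B. These two problems receive the same limit. If it is at most $a^*$, system B gives $R_1(b)-o(1)$. Otherwise system A gives $R_2(d_A)-o(1)$. Let $b$ and $d_A$ approach $a^*$. Q.E.D.

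*Comment.* Suppose the algorithm of [1] is run with myopic rules although the monotone condition fails. It then seeks a number $\lambda$ such that the limit $\lambda+1-\alpha$ has cost $\lambda$. Such rules also have worst-case ratio exactly $1/(1-\alpha^2)$.

Indeed $\lambda\ge\lambda^*$, so this rule stops no earlier than the limit $\theta_{1-\alpha}$. With $\mu=\lambda$, each extra period adds $\alpha^t(c-\lambda-1+\alpha)<0$ to the left side of (2). Hence $\lambda$ is at most the cost of $\theta_{1-\alpha}$. Conversely, in system B with $b>1-\alpha$ and small $\epsilon$, investigating after every nonzero report is a rule of this kind. Its ratio is at least $R_1(b)-o(1)$.

## 4. A REWEIGHTED CONTROL LIMIT

The weights $d_j$ take no account of how quickly a suspicion will be resolved. We obtain better weights from one-system problems. Decomposition through a common parameter is familiar from Whittle [12]. Here the parameter is a reduced discount factor.

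For $\rho\in[0,1]$ put $\beta=\alpha(1-\rho)$. Let $h_j$ be the function (3) for system $j$ alone, with discount factor $\beta$ and the full investigation cost $1$. Let $u_j=h_j(q_j)$.

**The Reweighting Procedure**

*Step 1.* Find $\rho$ such that $\rho=1-\prod_j(1-u_j)$. A solution exists because the right side is continuous in $\rho$ and lies in $(0,1]$.

*Step 2.* Investigate when $\ell(\pi)=\sum_j(u_j/q_j)\pi_j\ge1$.

From now on $\rho$ has this value. Write $U=\sum_ju_j$, so that $\rho\ge1-e^{-U}$. Let $\bar h_j(x)$ be the expected value of $h_j$ one period after state $x$. For $x=0$ and for $x\ge q_j$ we have

$$h_j=\min\{1,\ d_jx+\beta(\bar h_j-u_j)\},\qquad \bar h_j\ge u_j, \tag{7}$$

$$h_j\le u_jx/q_j,\qquad (1-\beta)h_j\le d_jx. \tag{8}$$

Here (7) follows from (3) and Proposition 1. The first part of (8) follows from concavity and $h_j(0)=0$. It implies $\bar h_j(q_j)\le2u_j$. Then (7) gives $u_j\le d_jq_j+\beta u_j$, and the second part follows.

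**Proposition 3.** $\lambda^*\ge\alpha\rho$.

*Proof.* For $v\in[0,1]^n$ let $\phi(v)=1-\prod_j(1-v_j)$. Its partial derivatives lie in $[0,1]$. Write $\mathbf h=(h_j(\pi_j))_j$ and $\bar{\mathbf h}=(\bar h_j(\pi_j))_j$, and take $J=\phi(\mathbf h)$. Then $J\le1$ and $J(q)=\rho$. By independence, $EJ(\pi')=\phi(\bar{\mathbf h})$.

Put $v_j=\min(h_j,\bar h_j-u_j)$. By (7) and (8), $d_j\pi_j\ge h_j-\beta v_j$. Consequently

$$\phi(\mathbf h)-\beta\phi(v)\le\sum_j(h_j-v_j)+(1-\beta)\sum_jv_j\le c.$$

Also $1-\bar h_j\le(1-v_j)(1-u_j)$, and multiplying over $j$ gives

$$\alpha\phi(\bar{\mathbf h})\ge\alpha\rho+\beta\phi(v).$$

Thus $c-\alpha\rho+\alpha EJ(\pi')\ge J$, and Proposition 2(ii) applies. Q.E.D.

**Theorem 3.** The reweighted rule has cost at most $3\lambda^*$.

*Proof.* If $U\ge1$, the rule investigates every period, at cost $\alpha$. Since $\rho\ge1-e^{-1}$, this is less than $3\alpha\rho$.

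Let $U<1$, and put $S=\sum_jh_j(\pi_j)$. For $\pi\ge q$ we have $U\le S\le\ell$. Take

$$J=(1-\rho)S+(1-U)\ell+\rho,\qquad \mu=\alpha J(q)=\beta U+\alpha(1-U)U+\alpha\rho.$$

Where $\ell\ge1$, we have $J\ge1+\rho(1-U)\ge1$. Where $\ell<1$, every $h_j$ is below $1$, so (7) gives $c=S-\beta(ES(\pi')-U)$. Since $E\ell(\pi')\le\ell+U$ and $S<1$,

$$c-\mu+\alpha EJ(\pi')\le S+\alpha(1-U)\ell\le J.$$

By Proposition 2(i), the cost is at most $\mu\le\alpha(2U-U^2+\rho)$. This is at most $3\alpha\rho$, because $\rho\ge1-e^{-U}\ge U-U^2/2$. Proposition 3 completes the proof. Q.E.D.

## 5. THE BEST CONTROL LIMIT

We return to the weights $d_j$, and now allow the limit to depend on all the data. For one system this gives an optimal rule, by Proposition 1(iii). Let $R^*(\alpha)$ be the supremum, over all $n$ and all problems of Section 2, of the infimal cost of a control limit divided by $\lambda^*$.

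**Theorem 4.** There is an absolute constant $C$ such that, for every $\alpha\in(0,1)$,

$$\frac12+\frac1{2\sqrt{1-\alpha^2}}\ \le\ R^*(\alpha)\ \le\ \frac1{2\sqrt{1-\alpha^2}}+\frac{C}{(1-\alpha)^{1/3}}.$$

The lower bound holds with $n=2$. It holds even if all nonrandomized stationary rules depending only on $c(\pi)$ are allowed.

*Proof of the lower bound.* In the Example take

$$b=a^*,\qquad w=\frac{(1+\alpha)b}{b+\alpha},\qquad d_A=\frac{d_B(z-q_B)}{1-q_A}.$$

Then $d_A\to b$, so the two terms of (6) have the same limit. Moreover $c(\pi^A)=c(\pi^B)$ exactly. A rule depending only on $c$ must therefore investigate at both states or at neither. By the table, its ratio is at least $\frac12(1+R_1(a^*))-o(1)$ in the first case and $\frac12(1+R_2(a^*))-o(1)$ in the second. Q.E.D.

For the upper bound we average over a random limit, a device used for rent-or-buy problems in [8]. Write $\lambda^*=C^*+N^*$, where $C^*$ is the operating cost of the optimal rule and $N^*$ is its investigation cost. To leading order, we charge the investigations of the control limit to $C^*$, and its operating cost to $N^*$.

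*Proof of the upper bound.* Since $\sqrt{H/8}\le1/(2\sqrt{1-\alpha^2})$, it suffices to obtain the ratio $\sqrt{H/8}+O(H^{1/3})$. All implied constants below are absolute. By Theorem 1 we may take $H$ large. We may also assume $c_0\le u$.

Let $\pi_t$ and $\pi_t^+$ be the states before and after the decision in period $t$. For a bounded process $Z$, put $\langle Z\rangle=(1-\alpha)E\sum_t\alpha^tZ_t$. If $Z_0=0$, then

$$\langle Z\rangle=\alpha\langle E_tZ_{t+1}\rangle, \tag{9}$$

where $E_t$ is expectation given the history through that decision.

*Step 0. Reduction.* Let $N_\theta$ be the investigation cost of the limit $\theta$. By (9),

$$\theta N_\theta+\langle c(\pi^+)\rangle\le\langle c(\pi)\rangle\le\alpha\langle c(\pi^+)\rangle+\alpha c_0.$$

Thus $N_\theta\le\lambda^*/\theta$, and the limit $\sqrt{\lambda^*}$ costs at most $2\sqrt{\lambda^*}$. This proves the result when $\lambda^*\ge32/H$.

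Assume therefore that $\lambda^*<32/H$. With Proposition 3, this gives

$$c_0=O(\lambda^*),\qquad U=O(\lambda^*),\qquad 1/H\le1-\beta=O(1/H). \tag{10}$$

Put $\eta=(8H)^{-1/2}$, $\gamma=H^{-1/6}$ and $\delta=H^{-3/4}$. Draw $\Theta$ once, independently of the systems, with

$$P(\Theta>x)=s(x)=\min(1,\eta/x),\qquad s(0)=1.$$

We use the limit $\theta=c_0+\Theta$. For large $H$ it satisfies $\theta\le(1+\gamma)\Theta$.

*Step 1. Investigations.* We show that

$$EN_\theta\le C^*/(8\eta)+O(\lambda^*). \tag{11}$$

Drive the optimal rule and the control limit by the same uniform variables, as in Proposition 1(ii). Along the optimal process define $e_t=\max(c(\pi_t^+)-c_0,0)$. Then

$$E_te_{t+1}\le e_t+c_0,\qquad \langle e\rangle=C^*-c_0(\alpha-N^*)\le\lambda^*. \tag{12}$$

An *excursion* is a maximal run of periods with $e_t>\eta$. Let $M_t$ be the maximum of $e$ so far in the current excursion, with $M_t=0$ outside excursions.

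Consider an investigation by the control limit in period $t$. Let $t_0$ be the period of its previous investigation, or $0$ if there was none. If the optimal rule investigates in $(t_0,t]$, charge the investigation to that one. These investigations contribute at most $N^*$.

Otherwise the optimal process dominates the other in period $t$, so $e_t\ge\Theta>\eta$. There are two cases.

(a) *The period $t_0$ lies in the same excursion as $t$.* Let $I_t$ indicate that $e>\eta$ in every period from the control limit's latest investigation at or before $t$ (or from period $0$) through $t$. Along the control limit's process put $Z_t=I_{t-1}c(\pi_t)$, with $Z_0=0$. Then

$$I_tc(\pi_t^+)+\theta\,1\{\text{case (a) occurs at }t\}\le Z_t,\qquad E_tZ_{t+1}\le I_tc(\pi_t^+)+c_0I_t.$$

By (9), case (a) contributes at most $c_0\langle I\rangle/\theta\le c_0\langle e\rangle/\eta^2=O(\lambda^*)$.

(b) *The period $t_0$ precedes that excursion.* Charge the investigation to the first period of the excursion in which $e\ge\Theta$. This period is no later than $t$, and no excursion is charged twice. Averaged over $\Theta$, case (b) contributes at most $\langle\Delta\rangle$, where

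$$\Delta_0=0,\qquad \Delta_{t+1}=\max\{s(M_t)-s(e_{t+1}),0\}.$$

Put $\psi(\sigma)=\max(\sigma^2/4-1/8,0)$. With $\sigma=s(M_t)$, $\sigma'=s(M_{t+1})$ and $x=e_{t+1}$, we claim that

$$\eta\Delta_{t+1}+\psi(\sigma')x-x/8\le\psi(\sigma)x. \tag{13}$$

If $x\le\max(\eta,M_t)$, then $\Delta_{t+1}=0$, and (13) follows from $\psi(\sigma')\le1/8$. Otherwise $\sigma'=\eta/x$, and (13) becomes

$$(\sigma-\sigma')\sigma'+\psi(\sigma')-1/8\le\psi(\sigma).$$

When $\psi(\sigma')=0$, the left side is at most $\sigma^2/4-1/8$. When $\psi(\sigma')>0$, it equals

$$\sigma\sigma'-\tfrac34\sigma'^2-\tfrac14\le\tfrac13\sigma^2-\tfrac14\le\tfrac14\sigma^2-\tfrac18.$$

This proves (13).

Let $\Psi_t=\psi(s(M_t))e_t$. From (9), (12) and (13),

$$\eta\langle\Delta\rangle+\langle\Psi\rangle-\langle e\rangle/8\le\alpha\langle\Psi\rangle+\alpha c_0/8.$$

Hence $8\eta\langle\Delta\rangle\le C^*+c_0N^*$, and (11) follows.

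*Step 2. The rate of costly faults.* Call system $j$ *costly* if $d_j\ge\delta$, and let $Q$ be the sum of $q_j$ over the costly systems. We show that

$$Q\le N^*+O(H^{-1/4}\lambda^*). \tag{14}$$

Under the optimal rule, let $Y_t$ indicate that some costly system is actually out of control after the decision in period $t$. Then $\langle Y\rangle\le\lambda^*/\delta=O(H^{-1/4})$.

Put $Q'=1-\prod_{j\text{ costly}}(1-q_j)$. Given the true states, the corresponding indicator before the next decision has mean $Y_t+Q'(1-Y_t)$. It exceeds $Y_{t+1}$ only if there is an investigation. Thus

$$\alpha Q'(1-\langle Y\rangle)\le N^*+(1-\alpha)\langle Y\rangle\le N^*+H^{-1/4}\lambda^*.$$

In particular $Q'=O(1/H)$. Since $Q\le-\log(1-Q')$, we obtain (14).

*Step 3. The cost of slow information.* Let $\kappa_j=\sum_y\sqrt{f_1^j(y)f_2^j(y)}$ be the Hellinger affinity of the two report laws. We show that, for costly $j$,

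$$\frac{d_jq_j}{1-\alpha\kappa_j}=O(u_j). \tag{15}$$

Let $k=\lfloor\nu/(1-\alpha\kappa_j)\rfloor$, where $\nu\le1/64$ is a small positive absolute constant. Then $k\le\nu H$ and $k(1-\kappa_j)\le\nu$. If $k=0$, (15) follows from $u_j\ge d_jq_j$.

Otherwise run system $j$ alone from state $0$ under its $\beta$-optimal rule. Let $T$ be its first investigation, and put $\tau=\min(T,2k)$. Iterating (7) gives

$$E\Big[\sum_{t<\tau}\beta^td_j\pi_t+\beta^\tau h_j(\pi_\tau)\Big]=\beta u_j\,E\sum_{t<\tau}\beta^t\le2ku_j. \tag{16}$$

By (10) and (14), we can choose $\nu$ so that $\beta^{2k}\ge\frac12$, $4ku_j\le\frac18$ and $2kq_j\le\frac12$. Then (16) gives $P(T\le2k)\le\frac18$. Conditional on no fault through period $2k$, this probability is at most $\frac14$.

Condition instead on any particular first out-of-control period in $\{1,\dots,k\}$. The law of the first $2k$ reports of the uncorrected system has affinity at least $\kappa_j^{2k}$ with the no-fault law. Their total variation distance is therefore at most

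$$\sqrt{1-\kappa_j^{4k}}\le2\sqrt\nu\le\tfrac14.$$

So $T>2k$ with conditional probability at least $\frac12$.

A fault occurs by period $k$ with probability at least $kq_j/2$. If also $T>2k$, its discounted cost before $\tau$ is at least $kd_j/2$. Hence (16) gives $k^2q_jd_j/8\le2ku_j$, which proves (15).

*Step 4. Operating cost.* Fix $\theta$ and $j$. Let $x_t$ be coordinate $j$ of $\pi_t^+$ under the control limit, and evaluate $h_j$ and $\bar h_j$ at $x_t$.

We have $\bar h_j\le h_j+u_j$. This is immediate if $h_j=1$, and follows from (7) and (8) otherwise. Also $\langle h_j\rangle\le\alpha\langle\bar h_j\rangle$ by (9), and $d_jx\,1\{h_j<1\}\le h_j-\beta(\bar h_j-u_j)$ by (7). Together these give

$$\langle h_j\rangle\le Hu_j,\qquad \langle d_jx\,1\{h_j<1\}\rangle\le(1-\beta)\langle h_j\rangle+u_j=O(u_j). \tag{17}$$

We distinguish three kinds of systems.

(a) *System $j$ is not costly.* By (17), its operating cost is at most $O(u_j)+\delta Hu_j$. These systems contribute $O(H^{1/4}\lambda^*)$ in all.

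(b) *System $j$ is costly and $\theta>(1-\gamma)d_j$.* By (9) and Proposition 1(i), its operating cost is at most $Hd_jq_j$. The probability that $\theta$ is this large is at most $(1+O(\gamma))\eta/d_j$. By (14), the expected contribution of these systems is at most

$$(1+O(\gamma))\,\eta HQ\le\eta HN^*+O(H^{1/3}\lambda^*).$$

(c) *System $j$ is costly and $\theta\le(1-\gamma)d_j$.* Now $x_t<\theta/d_j\le1-\gamma$ in every period. By (8) and (10), $h_j=1$ implies $x\ge\zeta$, where $\zeta=1/(Hd_j)$. Define

$$W(x)=\min\{x,\ \sqrt{\zeta x(1-x)}\}.$$

This function is nonnegative and concave, vanishes at $0$, and has slope at most $1$. It equals the square root for $x\ge\zeta$. By (1),

$$E\sqrt{\hat x(1-\hat x)}=\kappa_j\sqrt{x(1-x)}.$$

Using this for $x_t\ge\zeta$, and Jensen's inequality otherwise, we get

$$E_tW(x_{t+1})\le W(x_t)-(1-\kappa_j)W(x_t)1\{x_t\ge\zeta\}+q_j.$$

By (9), $\langle W1\{x\ge\zeta\}\rangle\le q_j/(1-\alpha\kappa_j)$. For $\zeta\le x<\theta/d_j$ we have $x\le W(x)\sqrt{\theta H/\gamma}$. Hence, by (15),

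$$\langle d_jx\,1\{h_j=1\}\rangle=O\big(u_j\sqrt{\theta H/\gamma}\big).$$

Since $E\sqrt\theta=O(\sqrt\eta)$, this bound and (17) show that systems of kind (c) contribute $O(H^{1/3}\lambda^*)$ in expectation.

Finally $1/(8\eta)=\eta H=\sqrt{H/8}$. Adding (11), the cost of the control limit averaged over $\Theta$ is at most

$$\sqrt{H/8}\,(C^*+N^*)+O(H^{1/3}\lambda^*).$$

Some fixed limit does at least as well as this average. Q.E.D.

*Comment.* Our examples use rare faults and systems of very different scales. They do not affect the 20-system computation of [1], where the monotone condition holds. We have not determined whether the lower bound of Theorem 4 is exact for each fixed $\alpha$, and we do not claim that the constant 3 in Theorem 3 is the best possible.
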